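\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\alg}{\texttt{KL-PBD}}

\title{Deferral by Sorting:\\ A Short Regret Analysis for LLMs and Congested Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system that pairs a large language model (LLM) with human experts has to learn when the model can be trusted, and its only labels come from the queries it sends to a congested queue. \citet{saketos} introduced the algorithm \alg{} for this problem. With $K$ confidence levels and horizon $T$, they proved that its regret is $O(K\log T/\gamma)$ under a gap $\gamma$ and $\widetilde O(\sqrt{KT})$ in general. We give one short proof of both bounds. A Bellman step inserts the error cost of the arriving query into the sorted list of marginal costs of deferral, and sorting two lists can only bring them closer. This yields a regret inequality that holds for arbitrary estimates and has a free clipping level. The two bounds correspond to two values of that level. Our main terms are exactly the original ones. The remaining terms are smaller and do not depend on the service rate, the holding cost or the expert cost.
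\end{abstract}

\section{Introduction}

An LLM can answer most queries by itself and pass the doubtful ones to human experts. If the experts are few, each deferral lengthens a queue. If the accuracy of the LLM is unknown, deferrals are also the only way to measure it. \citet{saketos} model this as a finite-horizon control problem with selective and delayed feedback. Their algorithm \alg{} keeps a lower confidence bound on the accuracy at each confidence level and plays the action that would be optimal if these bounds were exact. Their main results, Theorems~1 and~2 of their paper, are a gap-dependent and a worst-case bound on its regret.

The obstacle in proving such bounds is that an error at one level distorts the decisions at all the others. A learner that underrates the LLM at one level reserves queue space for that level, and may therefore accept answers that it should defer. These mistakes produce no labels, so they have to be charged to deferrals made in other rounds. The original proof does this by comparing value functions up to the first failure of a confidence bound. A coupling argument controls the rounds after that failure. For the gap-dependent bound, the comparison is run against an intermediate model that also changes over time.

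This paper makes three contributions.

(a) We prove one regret inequality for every learner that acts optimally for its current estimates (Proposition~\ref{prop:main}). It comes from a single application of the rearrangement inequality, which covers wrong deferrals and wrong acceptances together. No stopping time, coupling or intermediate model is needed.

(b) We bound the upward movement of a Kullback--Leibler (KL) confidence bound using the convexity of relative entropy (Lemma~\ref{lem:variation}). This replaces a continuous interpolation of the sample and an implicit differentiation of the bound.

(c) We deduce both regret theorems for the same algorithm, under the same assumptions, with every term at most as large as in the original.

The lower bounds of \citet{saketos} and their extension to unknown arrival and service distributions are separate results, which we do not revisit.

\section{Related Work}

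\paragraph{Deferral under limited review capacity.}
\citet{lykouris} study online classification with a congested pool of reviewers, and \citet{weber} bound the regret of admission control with unknown arrival rates. The closest work is \citet{saketos}, which contains the only earlier proof of the two theorems that we know. We take several ingredients from it and prove them again here: the recursion and stability of the marginal costs, the regret decomposition, and the count of pending labels. The plan of telescoping a potential and paying for changes of the estimates is also theirs. With pessimistic estimates and no clipping, our potential equals theirs. What differs is that we clip each queue slot separately and obtain the drift of the potential by sorting.

\paragraph{Sequential assignment and rearrangement.}
Recursions that insert a random value into a sorted list of thresholds go back to \citet{derman}. That sorting two sequences does not increase a convex cost of their differences is classical \citep{lorentz}. We apply the second fact to two copies of the first, one for the estimated model and one for the true model.

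\paragraph{Optimistic regret analysis.}
\citet{simchowitz} derive gap-dependent bounds for episodic problems by clipping estimation errors that are small relative to the gap. \citet{saketos} clip at half the gap by means of their intermediate model. We use the same level, but place the clipping inside the potential. Our concentration tool is the deviation bound behind KL-UCB \citep{klucb,garivier}, as in the original proof.

\section{Problem formulation and optimal deferral}
\label{sec:model}

\subsection{System model}

We use the model of \citet{saketos} and write $y_+:=\max\{y,0\}$. The pairs $(J_t,Y_t)$ are i.i.d. Here $J_t\in[K]$ is the confidence level of the query in round $t$, and $Y_t\in\{0,1\}$ indicates whether the LLM answer is correct. A round without a query has $J_t=0$ and $Y_t=1$. Put $\omega_j:=\mathbb P(J_t=j)$ and $h_j^\star:=\mathbb P(Y_t=1\mid J_t=j)$, the latter being arbitrary if $\omega_j=0$. The service capacities $C_t\in\{0,1,\ldots\}$ are i.i.d.\ and independent of the queries, with $\mu:=\mathbb P(C_t\ge1)>0$. We write $J$ and $C$ for independent copies of $J_t$ and $C_t$.

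After seeing $J_t$, the learner accepts the answer ($A_t=0$) or defers the query ($A_t=1$). The queue starts at $B_1=0$ and follows $B_{t+1}=(B_t+A_t-C_t)_+$. Acceptance is forced if $J_t=0$ or if $B_t$ equals the capacity $\bar B\ge1$. Round $t\le T$ costs
\[
c_t:=c_{\rm hold}B_t+c_{\rm exp}A_t+c_e(1-A_t)(1-Y_t),
\]
where $c_{\rm hold},c_{\rm exp}\ge0$ and $c_e>0$. After round $T$ the learner pays $D(B_{T+1})$, where $D(b):=c_{\rm hold}\sum_{k\ge0}\E[(b-C_1-\cdots-C_k)_+]$ is the expected cost of draining $b$ queries.

\subsection{Optimal deferral as a sorted recursion}

For $h\in[0,1]^K$, set $h_0:=1$ and $L^h(j):=c_e(1-h_j)$. Starting from $U_{T+1}^h:=D$, let
\[
Q_t^h(b,j,a):=c_{\rm hold}b+c_{\rm exp}a+(1-a)L^h(j)+\E\bigl[U_{t+1}^h((b+a-C)_+)\bigr],
\]
let $V_t^h(b,j)$ be its minimum over feasible actions, and let $U_t^h(b):=\E[V_t^h(b,J)]$. The cost of the $q$th queue slot is $x_t^h(q):=U_t^h(q)-U_t^h(q-1)$ for $q\in[\bar B]$, and we set $x_t^h(q):=0$ for $q\le0$. The \emph{marginal cost of deferral} is
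\begin{equation}
\label{eq:M}
M_t^h(b):=c_{\rm exp}+\E\bigl[x_{t+1}^h(b+1-C)\bigr]\quad(b<\bar B),
\qquad M_t^h(\bar B):=+\infty.
\end{equation}
Deferring instead of accepting changes $Q_t^h$ by $M_t^h(b)-L^h(j)$. Under $h$, it is therefore optimal to defer a query when $L^h(j)>M_t^h(b)$ and to accept otherwise.

The next lemma contains all that we need about the queue. It is a compact form of Lemma~3 and Proposition~2 of \citet{saketos}. For $v\in\mathbb R^K$, write $\|v\|_+:=\max_j(v_j)_+$.

\begin{lemma}[Sorted recursion]
\label{lem:sorted}
Let $h,h'\in[0,1]^K$ and $t\le T$.
\begin{enumerate}
\item[(i)] We have $0\le M_t^h(0)\le\cdots\le M_t^h(\bar B-1)$ and, for $q\in[\bar B]$,
\begin{equation}
\label{eq:x}
\begin{aligned}
x_t^h(q)&=c_{\rm hold}-c_{\rm exp}+\E\bigl[z_t^h(q,J)\bigr],\quad\text{where}\\
z_t^h(q,j)&:=\max\bigl\{M_t^h(q-1),\,\min\{L^h(j),M_t^h(q)\}\bigr\}.
\end{aligned}
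\end{equation}
\item[(ii)] With $\varepsilon:=c_e\|h-h'\|_+$, we have $L^{h'}\le L^h+\varepsilon$, $M_t^{h'}\le M_t^h+\varepsilon$ and $x_t^{h'}\le x_t^h+\varepsilon$ pointwise.
\end{enumerate}
\end{lemma}

\subsection{Learning problem and regret decomposition}

Only $h^\star$ is unknown. The label $Y_t$ is revealed if and when the query has been deferred and served. The order of service is arbitrary, provided that it does not use unrevealed labels. Let $\mathcal F_t$ be the history observed through the end of round $t$. The regret $R_T(\pi)$ is the expected total cost of the algorithm $\pi$ minus that of the optimal policy for $h^\star$. A superscript $\star$ stands for $h^\star$, and the \emph{decision gap} of round $t$ is
\[
\Delta_t:=Q_t^\star(B_t,J_t,A_t)-V_t^\star(B_t,J_t).
\]
It is zero if $A_t$ is forced or optimal, and $|L^\star(J_t)-M_t^\star(B_t)|$ otherwise.

\begin{lemma}[Regret decomposition]
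\label{lem:decomposition}
Every algorithm $\pi$ satisfies $R_T(\pi)=\E\sum_{t=1}^T\Delta_t$.
\end{lemma}

\section{The \texttt{KL-PBD} algorithm and its regret}

\subsection{Bellman deferral rules}

A \emph{Bellman deferral rule} forms an $\mathcal F_{t-1}$-measurable estimate $h_t=(h_{j,t})_j\in[0,1]^K$ in each round and plays
\[
A_t=\one\bigl\{L^{h_t}(J_t)>M_t^{h_t}(B_t)\bigr\}.
\]
This action is feasible, since $L^h(0)=0\le M_t^h(b)$ and $M_t^h(\bar B)=+\infty$.

For $T\ge3$, let $\phi:=\log T+\log\log T$. Let $N_{j,t}$ count the level-$j$ labels revealed before round $t$, and let $\widehat h_{j,n}$ be the mean of the first $n$ labels of level $j$. With $\kl$ the Bernoulli relative entropy, define
\[
g_{j,0}:=0,\qquad
g_{j,n}:=\min\bigl\{p\in[0,1]:n\kl(\widehat h_{j,n},p)\le\phi\bigr\}.
\]
The algorithm \alg{} is the Bellman deferral rule with $h_{j,t}=g_{j,N_{j,t}}$.

\subsection{Regret guarantees}
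\label{sec:guarantees}

Let $\mathcal G_T$ be the set of nonzero values of $|L^\star(j)-M_t^\star(b)|/c_e$ over $j\in[K]$, $t\le T$ and $b<\bar B$. If it is empty, the regret is zero. Otherwise put $\gamma_T:=\min\{1,\min\mathcal G_T\}$. We also write $\Lambda_T:=\sum_{j=1}^K\log(1+\omega_jT/\phi)$.

\begin{theorem}[Gap-dependent regret]
\label{thm:gap}
If $T\ge3$ and $\mathcal G_T\ne\emptyset$, then
\[
R_T(\pi^{\alg})\le 4e\,c_eK\phi
+2c_e\sum_{j=1}^K\min\Bigl\{\omega_jT,\ \bar B+\frac{4\phi}{\gamma_T}\Bigr\}
+4\bar Bc_e\Lambda_T.
\]
\end{theorem}

The second bound assumes nothing about the gaps.

\begin{theorem}[Worst-case regret]
\label{thm:worst}
If $T\ge3$, then
\[
R_T(\pi^{\alg})\le 2e\,c_eK\phi
+c_e\sum_{j=1}^K\min\Bigl\{\omega_jT,\ \bar B+2\sqrt{2\omega_jT\phi}\Bigr\}
+2\bar Bc_e\Lambda_T.
\]
\end{theorem}

These imply Theorems~1 and~2 of \citet{saketos} term by term. The middle terms are identical. Their first term is $4e(\max\{c_e,c_{\rm exp}\}+c_{\rm hold}\bar B/\mu)K\phi$ in both theorems, and their last terms are $2\bar Bc_e(1+4\Lambda_T)$ and $\bar Bc_e(1+2\Lambda_T)$, respectively.

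Both theorems come from the following inequality, in which the estimates need not be accurate or pessimistic.

\begin{proposition}[Clipped regret]
\label{prop:main}
Let $\theta\ge0$ and $\psi(y):=(y-\theta)_+$. Every Bellman deferral rule satisfies
\[
\E\sum_{t=1}^T\psi\Bigl(\frac{\Delta_t}{c_e}\Bigr)\le
\underbrace{\E\sum_{t=1}^T\|h_t-h^\star\|_+}_{\rm(I)}
+\underbrace{\E\sum_{t=1}^TA_t\,\psi(h_{J_t}^\star-h_{J_t,t})}_{\rm(II)}
+\underbrace{\bar B\,\E\sum_{t=2}^T\|h_t-h_{t-1}\|_+}_{\rm(III)}.
\]
\end{proposition}

Term~(I) charges overestimates, which a lower confidence bound rarely makes. Term~(II) charges underestimates, but only on deferred queries, each of which yields a label once served. Term~(III) charges upward revisions of the estimates. We take $\theta=\gamma_T/2$ for Theorem~\ref{thm:gap} and $\theta=0$ for Theorem~\ref{thm:worst}. Appendix~\ref{app:sketch} outlines the argument, and Appendices~\ref{app:model} and~\ref{app:regret} contain the complete proofs.

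\section{Conclusion}

We derived the two regret bounds of \alg{} from the fact that a Bellman step sorts a list. The proof separates control from statistics. Proposition~\ref{prop:main} does not use how the estimates are built, and its three terms are then bounded without any reference to value functions. Other estimators can thus be analyzed by bounding the same three terms. Service times that depend on the confidence level would need a further idea, because the queue would no longer be described by a single list of slots.

\subsection*{AI use statement}

The proofs and the text were produced by an AI system. They have not been checked by a proof assistant.

\appendix

\section{Proofs for Section~\ref{sec:model}}
\label{app:model}

\begin{proof}[Proof of Lemma~\ref{lem:sorted}]
(i) We omit $h$ and show by backward induction that $x_t$ is nondecreasing on the integers $q\le\bar B$, and hence nonnegative. This holds for $x_{T+1}(q)=c_{\rm hold}\sum_{k\ge0}\mathbb P(C_1+\cdots+C_k<q)$. If it holds for $x_{t+1}$, then $M_t$ is nonnegative and nondecreasing by \eqref{eq:M}. Since $L(0)=0$ and $M_t(\bar B)=+\infty$, the Bellman equation, forced actions included, reads
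\[
U_t(b)=c_{\rm hold}b+\E\bigl[U_{t+1}((b-C)_+)\bigr]+\E\bigl[\min\{L(J),M_t(b)\}\bigr].
\]
Subtracting the equation at $q-1$ from the one at $q$ gives
\[
x_t(q)=c_{\rm hold}-c_{\rm exp}
+\E\bigl[M_t(q-1)+\min\{L(J),M_t(q)\}-\min\{L(J),M_t(q-1)\}\bigr].
\]
The bracket is the point of $[M_t(q-1),M_t(q)]$ nearest to $L(J)$, which is $z_t(q,J)$. It is at least $c_{\rm exp}$ and nondecreasing in $q$. This proves \eqref{eq:x} and completes the induction.

(ii) We have $L^{h'}\le L^h+\varepsilon$ by definition, and $x_{T+1}^{h'}=x_{T+1}^h$. If every argument of a mean, minimum or maximum rises by at most $\varepsilon$, so does its value. The claim follows by backward induction through \eqref{eq:M} and \eqref{eq:x}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomposition}]
We have $\E[Q_t^\star(B_t,J_t,A_t)]=\E[c_t+U_{t+1}^\star(B_{t+1})]$ and $\E[V_t^\star(B_t,J_t)]=\E[U_t^\star(B_t)]$. Hence $\E\sum_t\Delta_t$ telescopes to $\E[\sum_tc_t+D(B_{T+1})]-U_1^\star(0)$, and $U_1^\star(0)$ is the optimal cost.
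\end{proof}

\section{Proofs for Section~\ref{sec:guarantees}}
\label{app:regret}

Dividing all costs by $c_e$ changes no decision, so we assume $c_e=1$ in this appendix. The function $\psi$ is convex, nondecreasing and $1$-Lipschitz, and it vanishes on $(-\infty,0]$. Three technical lemmas, none of which involves the queue, are collected in Appendix~\ref{app:technical}.

\subsection{Proof sketch}
\label{app:sketch}

In each round, list the error cost of the arriving query together with the marginal costs of the free slots. The learner selects the smallest entry of the estimated list, and the optimal policy selects the smallest entry of the true list. We compare the two lists before and after sorting. Before sorting, the unselected entries give the potential of the next round and, if the query is deferred, its estimation error. After sorting, the first entries give the decision gap and the others give the potential of the current round. Sorting can only reduce the discrepancy, and summing over rounds proves Proposition~\ref{prop:main}. What remains concerns only Bernoulli confidence bounds.

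\subsection{Clipped regret of a Bellman deferral rule}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Define the potential of the free slots by
\[
\Phi_t^h(b):=\sum_{q=b+1}^{\bar B}\psi\bigl(x_t^h(q)-x_t^\star(q)\bigr).
\]
Fix $t$ and condition on $\mathcal F_{t-1}$. Then $h:=h_t$, $b:=B_t$ and $\varepsilon:=\|h-h^\star\|_+$ are fixed, while $(J_t,C_t)$ keeps its law. Write $A:=A_t$.

\paragraph{Sorting.}
Fix also $J_t=j$, and consider the list
\[
u^h=(u_0^h,u_1^h,\ldots,u_{\bar B-b}^h):=\bigl(L^h(j),\,M_t^h(b),\ldots,M_t^h(\bar B-1)\bigr),
\]
which has a single entry if $b=\bar B$. By Lemma~\ref{lem:sorted}(i), the entries after the first are in nondecreasing order. Inserting the first among them shows that the sorted list is
\[
\bigl(\min u^h,\ z_t^h(b+1,j),\ldots,z_t^h(\bar B,j)\bigr).
\]
The same holds for $u^\star$. By the definitions of the action and of its gap,
\[
u_A^h=\min u^h,\qquad \Delta_t=u_A^\star-\min u^\star.
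\]
Lemma~\ref{lem:sorted}(ii) gives $u_A^\star-\varepsilon\le u_A^h$. Replace the entry $u_A^h$ by $u_A^\star-\varepsilon$. This lowers a smallest entry, so only the first entry of the sorted list changes. Now apply the rearrangement inequality (Lemma~\ref{lem:rearrangement}) to the modified list and $u^\star$. Position $A$ of the unsorted lists contributes $\psi(-\varepsilon)=0$, and so
\begin{equation}
\label{eq:sort}
\begin{aligned}
&\psi(\Delta_t-\varepsilon)+\sum_{q=b+1}^{\bar B}\psi\bigl(z_t^h(q,j)-z_t^\star(q,j)\bigr)\\
&\qquad\le A\,\psi(h_j^\star-h_j)+\sum_{q=b+A+1}^{\bar B}\psi\bigl(M_t^h(q-1)-M_t^\star(q-1)\bigr).
\end{aligned}
\end{equation}

\paragraph{Averaging.}
By \eqref{eq:M} and Jensen's inequality, the sum on the right of \eqref{eq:sort} is at most
\[
\E_C\sum_{q=b+A+1}^{\bar B}\psi\bigl(x_{t+1}^h(q-C)-x_{t+1}^\star(q-C)\bigr)
\le\E_C\bigl[\Phi_{t+1}^h((b+A-C)_+)\bigr].
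\]
Here the terms with $q\le C$ vanish, and the others are among the nonnegative terms of the potential. By \eqref{eq:x} and Jensen's inequality, the mean over $j\sim\omega$ of the sum on the left of \eqref{eq:sort} is at least $\Phi_t^h(b)$. Since $\psi(\Delta_t)\le\varepsilon+\psi(\Delta_t-\varepsilon)$, taking full expectations yields
\begin{equation}
\label{eq:drift}
\E[\psi(\Delta_t)]\le
\E\Bigl[\|h_t-h^\star\|_++A_t\,\psi(h_{J_t}^\star-h_{J_t,t})
+\Phi_{t+1}^{h_t}(B_{t+1})-\Phi_t^{h_t}(B_t)\Bigr].
\end{equation}

\paragraph{Summing.}
Sum \eqref{eq:drift} over $t$. As $\Phi_1^h\ge0$ and $\Phi_{T+1}^h=0$ for every $h$, the potentials contribute at most
\[
\sum_{t=2}^T\bigl(\Phi_t^{h_{t-1}}(B_t)-\Phi_t^{h_t}(B_t)\bigr)
\le\bar B\sum_{t=2}^T\|h_t-h_{t-1}\|_+,
\]
where we applied Lemma~\ref{lem:sorted}(ii) to each of at most $\bar B$ slots.
\end{proof}

\subsection{Worst-case and gap-dependent regret of \texttt{KL-PBD}}

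We now bound the three terms for $h_{j,t}=g_{j,N_{j,t}}$. Let $O_j$ be the number of level-$j$ arrivals in $T$ rounds, so that $N_{j,t}\le O_j\le T$ and $\E[O_j]=\omega_jT$.

\paragraph{Terms (I) and (II): estimation errors.}
Neither deferral nor service uses unrevealed labels. Each newly revealed level-$j$ label is therefore Bernoulli$(h_j^\star)$ given the past. After padding with independent draws, these labels form an infinite i.i.d.\ sequence. Let $\mathcal E_j^+$ and $\mathcal E_j^-$ be the events of Lemma~\ref{lem:deviation} for this sequence, each of probability at most $\delta$.

Outside $\mathcal E_j^+$, we have $g_{j,n}\le h_j^\star$ for all $n\le T$. Outside $\mathcal E_j^-$, Pinsker's inequality bounds both $h_j^\star-\widehat h_{j,n}$ and $\widehat h_{j,n}-g_{j,n}$ by $\sqrt{\phi/(2n)}$ for $1\le n\le T$. Hence $h_j^\star-g_{j,n}\le w(n):=\min\{1,\sqrt{2\phi/n}\}$, with $w(0):=1$. Writing $f:=\psi\circ w$, we have on every sample path
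\[
\|h_t-h^\star\|_+\le\sum_{j=1}^K(1-h_j^\star)\one_{\mathcal E_j^+},
\qquad
\psi(h_j^\star-h_{j,t})\le f(N_{j,t})+h_j^\star\one_{\mathcal E_j^-}.
\]
The two weights of each level sum to one, so the indicators contribute at most $KT\delta$ to (I)${}+{}$(II). Moreover $T\delta=e\lceil\phi\log T\rceil/\log T\le2e\phi$, since $\phi\log T\ge1$.

At the $\ell$th deferral of level $j$, at most $\bar B-1$ queries are pending, so $N_{j,t}\ge(\ell-\bar B)_+$. As $f$ is nonnegative and nonincreasing,
\begin{equation}
\label{eq:pending}
\sum_{t=1}^T\one\{J_t=j,A_t=1\}f(N_{j,t})
\le\min\Bigl\{f(0)O_j,\ \bar Bf(0)+\int_0^{O_j}f(s)\,ds\Bigr\}.
\end{equation}
The right side is concave in $O_j$, so its mean is at most its value at $\omega_jT$.

\paragraph{Term (III): updates.}
By Lemma~\ref{lem:variation},
\[
\sum_{t=2}^T\|h_t-h_{t-1}\|_+
\le\sum_{j=1}^K\sum_{n=1}^{N_{j,T}}(g_{j,n}-g_{j,n-1})_+
\le2\sum_{j=1}^K\log(1+O_j/\phi).
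\]
The mean of the right side is at most $2\Lambda_T$, again by concavity. Since $f(0)\le1$, Proposition~\ref{prop:main} now gives, for every $\theta\ge0$,
\begin{equation}
\label{eq:master}
\E\sum_{t=1}^T(\Delta_t-\theta)_+\le2eK\phi
+\sum_{j=1}^K\min\Bigl\{\omega_jT,\ \bar B+\int_0^{\omega_jT}\bigl(\sqrt{2\phi/s}-\theta\bigr)_+ds\Bigr\}
+2\bar B\Lambda_T.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:worst}]
Take $\theta=0$ in \eqref{eq:master}. The left side is the regret by Lemma~\ref{lem:decomposition}, and the integral equals $2\sqrt{2\omega_jT\phi}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Take $\theta=\gamma_T/2$. Each $\Delta_t$ is zero or at least $2\theta$, so $\Delta_t\le2(\Delta_t-\theta)_+$. The regret is thus at most twice the right side of \eqref{eq:master}. The integral over all of $(0,\infty)$ equals $2\phi/\theta=4\phi/\gamma_T$.
\end{proof}

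\begin{remark}[KL widths and other budgets]
The appendix of \citet{saketos} also gives variants with KL widths and any budget $\phi>1$ (their Theorems~5 and~6). The argument above covers these as follows. For $T\ge2$, take $\delta:=\min\{T,e\lceil\phi\log T\rceil\}e^{-\phi}$, where the first option comes from Chernoff's bound and a union bound. Replace $w$ by the nonincreasing function with $w_j(0):=h_j^\star$ and
\[
w_j(s):=\sup\bigl\{h_j^\star-p:\ 0\le p\le h_j^\star,\ \kl(r,h_j^\star)\le\phi/s\text{ and }\kl(r,p)\le\phi/s\text{ for some }r\bigr\}.
\]
Outside $\mathcal E_j^-$ we still have $h_j^\star-g_{j,n}\le w_j(n)$: if the left side is positive, take $r=\min\{\widehat h_{j,n},h_j^\star\}$. Then \eqref{eq:pending} with $f=\psi\circ w_j$ gives their middle terms. Our first term is at most $2c_eKT\delta$, and theirs is at least $c_eT\min\{1,2K\delta\}$. We therefore recover both variants whenever their bound $2K\delta$ on the failure probability is at most one.
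\end{remark}

\subsection{Technical lemmas}
\label{app:technical}

\begin{lemma}[Rearrangement; \citealp{lorentz}]
\label{lem:rearrangement}
Let $\psi$ be convex and let $u,v$ be real lists of equal length. Sorting both lists in nondecreasing order does not increase $\sum_i\psi(u_i-v_i)$.
\end{lemma}

\begin{proof}
Relabel the pairs so that $u$ is sorted. If $v_i>v_{i+1}$, exchange these two entries. The two new differences lie between $u_i-v_i$ and $u_{i+1}-v_{i+1}$ and have the same sum as these. By convexity, the total does not increase. Finitely many exchanges sort $v$.
\end{proof}

\begin{lemma}[Deviation bound; \citealp{klucb}]
\label{lem:deviation}
Let $\widehat p_n$ be the mean of the first $n$ terms of an i.i.d.\ Bernoulli$(p)$ sequence, and let $T\ge2$ and $\phi>1$. Each of the two events
\[
\mathcal E^\pm:=\bigl\{\exists n\in[T]:\ \pm(\widehat p_n-p)>0\text{ and }n\kl(\widehat p_n,p)>\phi\bigr\}
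\]
has probability at most $\delta:=e\lceil\phi\log T\rceil e^{-\phi}$.
\end{lemma}

We quote this standard result. It is Theorem~10 of \citet{klucb}, applied to the sequence and to its complement, with sampling stopped at the first violation. The two-sided form is Theorem~1 of \citet{garivier}.

\begin{lemma}[Upward variation]
\label{lem:variation}
Let $y_1,y_2,\ldots\in\{0,1\}$ have running means $\widehat p_n$, and let $\phi>0$. Put $g_0:=0$ and $g_n:=\min\{p\in[0,1]:n\kl(\widehat p_n,p)\le\phi\}$. Then, for all $N\ge0$,
\[
\sum_{n=1}^N(g_n-g_{n-1})_+\le2\log(1+N/\phi).
\]
\end{lemma}

\begin{proof}
The function $G(r,s):=\min\{p\in[0,1]:\kl(r,p)\le s\}$ is convex on $[0,1]\times[0,\infty)$, because $\kl$ is jointly convex. Also $0\le G(r,s)\le e^{-s}$, since either $r\le e^{-s}$ or $\kl(r,e^{-s})\le\kl(1,e^{-s})=s$. For $n\ge2$, consider the convex function
\[
H(\alpha):=G\Bigl((1-\alpha)\widehat p_{n-1}+\alpha y_n,\ (1-\alpha)\frac{\phi}{n-1}\Bigr),\qquad\alpha\in[0,1].
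\]
It satisfies $H(0)=g_{n-1}$ and $H(1/n)=g_n$. Hence, for $1/n\le\alpha\le1$,
\[
g_n-g_{n-1}\le\frac{H(\alpha)-H(0)}{\alpha n}\le\frac{e^{-(1-\alpha)\phi/n}}{\alpha n}.
\]
Put $m:=e\phi/4$. The choice $\alpha=1$ gives the bound $1/n$. The choice $\alpha=1/2$ gives $1/m$, by $e^{-s}\le1/(es)$. Both bounds also hold for $n=1$, as $g_1\le e^{-\phi}$. The sum is therefore at most $\int_0^N\min\{1/s,1/m\}\,ds$. For real $N\ge m$, this integral equals $\log(4N/\phi)\le2\log(1+N/\phi)$. On $[0,m]$ it is linear in $N$ while the claimed bound is concave, so the inequality extends from the two endpoints.
\end{proof}

\end{document}
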